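\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PN}{\widehat{P}_N}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Wbb}{\mathbb{W}}
\newcommand{\Gbb}{\mathbb{G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\II}{\mathcal{I}}
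\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{De Finetti + Sanov + Weyl:\\
Almost Periodic Limits under Analytic Priors and Regular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an exchangeable sequence conditioned, at each horizon $N$, on finitely many
bounded moments or $U$-statistics lying in a window. For moment constraints, Polson and
Zantedeschi obtained a limiting Bayesian model by assuming that the constraint posterior
converges, and left uniqueness of the limit open. We show that uniqueness fails for a
two-atom prior on four letters, and we prove a limit theorem that replaces it. Suppose that
the prior comes from a compact finite-dimensional real-analytic family, that the window has
power-law endpoints and a margin $c/N$, and that the constraints are feasible and have
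linearly independent influence functions at each entropy minimizer. The state space is
arbitrary, and the minimizers may be nonunique, degenerate, or lattice. For every large $c$
outside a countable set, the law of a fixed block is asymptotically an almost everywhere
continuous function of a sequence equidistributed in a compact abelian group. It therefore
has a limiting distribution over horizons, and its Ces\`aro limit is a finite-dimensional
Bayesian model. The full sequence converges, for every large $c$, if no minimizer is lattice,
or if the constraint is reachable and the window is much wider than $1/N$. The same theorem
gives the thermodynamic limit of every mean-field Gibbs measure with a bounded finite-body
interaction. For $C^\infty$ priors even the Ces\`aro limit can fail to exist.
\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; Gibbs conditioning; Phase coexistence;
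$U$-statistics; Subanalytic geometry; Almost periodicity.

\section{Introduction}
\label{sec:intro}

Conditioning an exchangeable sample on a statistic of the whole sample reweights the prior
and tilts each component. Large deviations say where the two operations lead: to the
minimizers of a relative entropy. When there are several minimizers, they do not say how the
mass is shared, or whether the shares settle down as the sample grows. Polson and
Zantedeschi \citep{pz} assume that they do. This is hypothesis (i) of their projected
de Finetti theorem, and their discussion lists uniqueness of the limit as open. This paper
determines the behavior of the shares for analytic priors and regular constraints.

\subsection{The constrained-horizon law}
\label{sec:experiment}

Let $\X$ be any measurable space. Draw $\theta$ from a prior $\Pi$ and, given $\theta$, draw
$X_1,X_2,\dots$ independently from $\mu_\theta$. For a symmetric kernel $h$ on $\X^k$ put
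\[
U_N(h)=\binom Nk^{-1}\sum_{i_1<\dots<i_k\le N}h(X_{i_1},\dots,X_{i_k}).
\]
Fix $r\ge0$ constraint kernels $W=(W_1,\dots,W_r)$. The constraint at horizon $N$ is
\begin{equation}
\label{eq:window}
E_N=\{U_N(W)\in B_N(c)\},\qquad
B_N(c)=\prod_{j=1}^r\Big[a_j(N)-\frac cN,\ b_j(N)+\frac cN\Big].
\end{equation}
The margin $c/N$ keeps the window from falling between the attainable values of the
statistic. We also allow an interaction kernel $W_0$, and define
\begin{equation}
\label{eq:QN}
\Wbb_N(d\theta,dx_{1:N})=e^{NU_N(W_0)}\,\Pi(d\theta)\,\mu_\theta^{\otimes N}(dx_{1:N}),
\qquad \Qbb_N=\frac{\Wbb_N(\,\cdot\cap E_N)}{\Wbb_N(E_N)} .
\end{equation}
The $\theta$-marginal of $\Qbb_N$ is the \emph{constraint posterior}, and $\Qbb_N^{(m)}$
denotes the law of $X_{1:m}$. The experiment of \citep{pz} has $\X$ finite, $W_0=0$, and
moment constraints $U_N(W_j)=\PN g_j$, where $\PN$ is the empirical measure. General kernels
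add statistics such as Kendall's tau, whose constraint sets need not be convex.

\subsection{A two-atom prior with no limit}

\begin{example}[Oscillating Bernoulli prediction]
\label{ex:osc}
Let $\X=\{0,1\}^2$ and require the mean of the $j$th coordinate to be at least
$\alpha_j-N^{-1/2}-c/N$, for $j=1,2$ and any fixed $c\ge0$. Section~\ref{sec:osc} gives
thresholds with $\alpha_1-\alpha_2$ irrational, and two strictly positive components with
different $I$-projections, whose posterior log odds equal
\begin{equation}
\label{eq:odds}
C+\{\sqrt N+c-N\alpha_2\}-\{\sqrt N+c-N\alpha_1\}+o(1),
\end{equation}
where $\{\cdot\}$ is the fractional part. The law of $X_1$ has uncountably many limit points.
\end{example}

The failure in \eqref{eq:odds} is orderly. The horizon enters through a point that is
equidistributed on a torus, and the prediction is a function of that point, continuous off a
null set. Our main result is that this is the general picture.

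\subsection{Scope}

We assume a compact finite-dimensional analytic prior, bounded kernels, power-law endpoints,
and a constraint qualification at the minimizers. These are (A1)--(A4) of
Section~\ref{sec:assumptions}. We assume no topology on $\X$, no identifiability, no
convexity, no second-order condition, and no nonlattice condition. The constraint may be
reachable by the prior or not.

Under these assumptions, Theorem~\ref{thm:main} gives the almost periodic description and the
Ces\`aro limit for all large margins $c$ outside a countable set. Theorem~\ref{thm:conv}
gives convergence of the full sequence, for all large $c$, in the nonlattice case and in the
reachable case with wide windows. Section~\ref{sec:smooth} shows that analyticity cannot be
weakened to smoothness in either theorem.

\subsection{Prior art and contribution}

For one baseline and a convex constraint the minimizer is unique, and the question of weights
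does not arise. See \citep{csiszar84,df88}, the treatment of shrinking windows in
\citep{cg}, and the finite-partition analysis in \citep{pz2}. For interacting systems and
nonconvex constraints, entropy arguments locate the limit points among mixtures of
minimizers \citep{ms,sz}; a dynamical version is in \citep{bkl}. Sharp Laplace asymptotics
for smooth canonical weights were developed in \citep{kt,bolt1,bolt2,bab,al}. From that
work, in particular Bolthausen's study of degenerate maxima \citep{bolt2}, we take the idea
of integrating out all but finitely many directions. The use of analytic geometry for
singular Bayesian integrals is familiar from Watanabe's theory \citep{watanabe}.

A hard constraint adds a difficulty that a smooth weight does not have. Moving an active
endpoint by $1/N$ changes the weight of a minimizer by a constant factor, so the arithmetic of
the statistic survives in the limit. For one sum this is the lattice factor of Bahadur and
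Ranga Rao \citep{br}; microscopic probabilities for $U$-statistics are also studied in
\citep{schein}. Here the lattice can vary along a singular set of minimizers, or exist on only
part of it. To our knowledge no limit theorem was available in that situation.

The proof has three steps. An exact identity writes $\Qbb_N$, near the minimizers, as a
finite-dimensional Laplace integral whose exponent is analytic although the kernels are only
measurable. A local limit theorem then describes the amplitude, uniformly through the passage
from lattice to nonlattice laws. Finally, subanalytic preparation evaluates the resulting
oscillatory integrals. The last step is close to the general theory in \citep{ccmrs}; we prove
the statement we need directly. The idea of describing a nonconvergent sequence of Gibbs
measures by its distribution over volumes comes from the metastates of disordered systems
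\citep{ns,kulske}.

Section~\ref{sec:background} gives the assumptions and tools, Section~\ref{sec:master} the
identity and its amplitude, and Section~\ref{sec:limit} the limit theorems.
Sections~\ref{sec:thermo}--\ref{sec:discussion} contain consequences, examples, and open
questions. The auxiliary results are proved in Appendix~\ref{app:proofs}.

\section{Phases of a constrained mixture}
\label{sec:background}

We write $\nu f=\int f\,d\nu$ and $\KL{\nu}{\mu}$ for relative entropy. The \emph{influence
function} of a kernel $h$ at $\nu$ is
\[
w_{h,\nu}(x)=k\Big(\int h(x,\cdot)\,d\nu^{\otimes(k-1)}-\nu^{\otimes k}h\Big).
\]
Put $H_j(\nu)=\nu^{\otimes k}W_j$ and $H=(H_1,\dots,H_r)$. Abbreviate
$w_{0,\nu}=w_{W_0,\nu}$ and $w_\nu=(w_{W_j,\nu})_{1\le j\le r}$, and let
$\Sigma_\nu=\operatorname{Cov}_\nu(w_\nu)$. With $B$ the limit of the boxes $B_N(0)$, set
\begin{equation}
\label{eq:Istar}
I^\star=\inf\{\KL{\nu}{\mu_\theta}-H_0(\nu):\ \theta\in\Theta,\ H(\nu)\in B\},
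\end{equation}
where $\Theta$ is the parameter space. A minimizer $(\theta,\nu)$ is a \emph{phase}, and $M$
is the set of phases. A phase is \emph{lattice} if $|\nu(e^{it\cdot w_\nu})|=1$ for some
$t\ne0$.

Throughout, ``subanalytic'' means globally subanalytic: definable by first-order formulas from
polynomials and restrictions of analytic functions to compact boxes \citep{vdd}. Semialgebraic
sets are examples. A \emph{step kernel} is one that is constant on products of cells of a
finite measurable partition of $\X$. Constants $C$ may change from line to line.

\subsection{Standing assumptions}
\label{sec:assumptions}

\begin{description}
\item[(A1)] \emph{Analytic prior.} The set $\Theta\subset\Real^d$ is compact, subanalytic,
and the closure of its interior. The prior has a continuous density $\rho>0$ on $\Theta$. The
map $\theta\mapsto\mu_\theta$ extends to a real-analytic map from a neighborhood of $\Theta$
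into the finite signed measures with the variation norm.
\item[(A2)] \emph{Bounded kernels.} $W_0,\dots,W_r$ are bounded, measurable and symmetric.
Without loss of generality they have a common order $k\ge2$.
\item[(A3)] \emph{Power-law windows.} The endpoints $a_j(N)\le b_j(N)$ are finite linear
combinations of powers $N^{-q}$ with $q\ge0$ rational.
\item[(A4)] \emph{Regular constraints.} $I^\star<\infty$, and $\Sigma_\nu$ is nonsingular at
every phase.
\end{description}

The parametrization in (A1) need not be injective and $\Theta$ need not be connected. So (A1)
includes atoms, and finite mixtures of priors of different dimensions. It includes polynomial
densities on a simplex, by taking for $\Theta$ the region under the graph. It also includes
finite Gaussian mixtures with parameters in a compact box and positive variances. One-sided
constraints are obtained by placing an endpoint beyond the range of the kernel. For moment
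constraints on a finite alphabet, the nonsingularity in (A4) holds if the $g_j$ are linearly
independent modulo constants and the projections are interior.

\subsection{Entropy minimizers}

\begin{lemma}[Compactness and multipliers]
\label{lem:min}
Assume \textup{(A1)--(A4)} and let $\mathcal K=\{(\theta,\nu):\KL{\nu}{\mu_\theta}\le C_1\}$,
where $C_1<\infty$.
\begin{enumerate}
\item $\mathcal K$ is sequentially compact for convergence of $\theta$ together with setwise
convergence of $\nu$. On $\mathcal K$ the $H_j$ are continuous and the relative entropy is
lower semicontinuous. Each $W_j$ can be approximated in $L^2(\nu^{\otimes k})$, uniformly on
$\mathcal K$, by step kernels with the same bound, on refinements of any given partition.
\item $M$ is nonempty and sequentially compact. Each phase has a unique \emph{multiplier}
$\beta\in\Real^r$ with
\begin{equation}
\label{eq:EL}
\log\frac{d\nu}{d\mu_\theta}=\KL{\nu}{\mu_\theta}+w_{0,\nu}+\beta\cdot w_\nu
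\qquad\mu_\theta\text{-a.e.}
\end{equation}
Both $\beta$ and $\Sigma_\nu^{-1}$ are bounded on $M$.
\end{enumerate}
\end{lemma}

\subsection{Estimates for \texorpdfstring{$U$}{U}-statistics}

For an i.i.d.\ sample from $\nu$, the nonlinear part of $NU_N(h)$ is
\[
T_N(h)=N\{U_N(h)-\nu^{\otimes k}h\}-\sum_{i\le N}w_{h,\nu}(X_i).
\]
Note that $T_N(h)/N$ is itself a $U$-statistic, with a kernel $h^\circ$ that does not depend
on $N$.

\begin{lemma}
\label{lem:U}
Let $|h|\le A$, and let $\|h\|_2$ be its norm in $L^2(\nu^{\otimes k})$. The constants
$\eta>0$ and $C$ below do not depend on $\nu$, $h$ or $N$.
\begin{enumerate}
\item Given $L,\delta>0$, if $\|h\|_2\le\eta$ then $\Pr(|U_N(h)|\ge x)\le e^{-LNx}$ for all
$x\ge\delta$.
\item If $\|h\|_2\le\eta$ then $\Ex e^{8|T_N(h)|}\le C$. Without the smallness condition,
each moment of $T_N(h)$ is bounded, and $\Ex T_N(h)^2\le C\|h\|_2^2$.
\item Let $S_N=\sum_{i\le N}w(X_i)\in\Real^r$, with $|w|\le A$ and
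$\operatorname{Cov}_\nu(w)\ge A^{-1}\mathrm{Id}$. For each convex $\Phi\ge0$, each unit cube
$\Omega$, and $N'=\lceil N/2\rceil$ greater than the order of $h$,
\[
N^{r/2}\,\Ex[\Phi(U_N(h));\,S_N\in\Omega]\le C\,\Ex\,\Phi(U_{N'}(h)).
\]
\end{enumerate}
\end{lemma}

\subsection{Subanalytic Laplace integrals}
\label{sec:tame}

Let $\mathcal P$ be the real linear span of the functions $N^q$, with $q\in(0,1]$ rational. We
call a sequence \emph{almost periodic} if linear combinations of the sequences $e^{ip(N)}$,
$p\in\mathcal P$, approximate it arbitrarily well in the seminorm $\limsup_N|\cdot|$.
Fractional powers are included because of terms like $\sqrt N$ in \eqref{eq:odds}.

Let $O_N$ be a subanalytic family, indexed by large real $N$, of sets of positive volume
inside a fixed bounded set. Let $J$ be bounded and subanalytic, let $J_N$ be its essential
infimum on $O_N$, and let $\sigma_N$ be the probability on $O_N$ with density proportional to
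$e^{-NJ}$. A \emph{tame parameter} is a bounded subanalytic map $\varpi(y,N)$ into a Euclidean
space. A sequence of functions $A_N(y)$ is \emph{admissible} if it can be approximated
arbitrarily well, in the seminorm $\limsup_N\int|\cdot|\,d\sigma_N$, by finite sums of terms
\begin{equation}
\label{eq:adm}
f(\varpi(y,N))\,e^{i\omega(y,N)} ,
\end{equation}
with $f$ continuous, $\varpi$ tame, and $\omega$ real, subanalytic and $O(N)$. It is
\emph{nonoscillating} if terms with $\omega=0$ suffice.

\begin{proposition}[Oscillatory Laplace principle]
\label{prop:laplace}
In this setting:
\begin{enumerate}
\item $N(J-J_N)$ is tight under $\sigma_N$, and
$\int_{O_N}e^{-NJ}dy\sim CN^a(\log N)^be^{-NJ_N}$ for some $C>0$, $a$ and $b$.
\item If $A_N$ is admissible, then $\int A_N\,d\sigma_N$ is almost periodic. If $A_N$ is
nonoscillating, then $\int A_N\,d\sigma_N$ converges.
\end{enumerate}
\end{proposition}

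\section{The analytic reduction and master identity}
\label{sec:master}

Assume (A1)--(A4) from now on.

\subsection{A finite-dimensional chart}

By Lemma~\ref{lem:min} there is $A$ such that the bounds
\begin{equation}
\label{eq:A}
|\beta|\le A,\qquad |\log(d\nu/d\mu_\theta)|\le A,\qquad \Sigma_\nu\ge A^{-1}\mathrm{Id}
\end{equation}
hold on $M$ even with $A/2$ in place of $A$. Put $L_\beta=W_0+\beta\cdot W$. Choose a partition
with $\ell$ cells and step kernels $\bar W_j$ on it, and put
$\bar L_\beta=\bar W_0+\beta\cdot\bar W$ and $h_\beta=L_\beta-\bar L_\beta$. By
Lemmas~\ref{lem:min}(i) and~\ref{lem:U}(ii) we can arrange that
\begin{equation}
\label{eq:small}
\|h_\beta\|_{L^2(\nu^{\otimes k})}\le k^{-2},\qquad
\sup_N\Ex_\nu e^{8|T_N(h_\beta)|}\le C
\end{equation}
whenever $|\beta|\le A$ and $\nu\le e^A\mu_\theta$ for some $\theta\in\Theta$.

Let $\varphi:\X\to\Real^\ell$ be the vector of cell indicators. Then
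$\nu^{\otimes k}\bar L_\beta=P_\beta(\nu\varphi)$ for a polynomial $P_\beta$. Fix $K>0$ such
that
\begin{equation}
\label{eq:K}
\operatorname{Hess}P_\beta\le K\,\mathrm{Id}\quad\text{on the simplex, for }|\beta|\le A .
\end{equation}
For $y=(\theta,z,u)\in\Theta\times\Real^\ell\times\Real^r$ define
\begin{equation}
\label{eq:J}
J(y)=\inf\Big\{\KL{\nu}{\mu_\theta}-H_0(\nu)+\tfrac K2|\nu\varphi-z|^2:\ H(\nu)=u\Big\},
\end{equation}
and let $Y=\{(\theta,\nu\varphi,H(\nu)):(\theta,\nu)\in M\}$, a compact set. The penalty in
\eqref{eq:J} cancels the nonconvexity due to $\bar L_\beta$, and entropy dominates the small
remainder $h_\beta$. All degeneracy is thereby moved into the variable $y$.

\begin{proposition}[Analytic reduction]
\label{prop:chart}
The set $Y$ has a compact subanalytic neighborhood $O$ in
$\Theta\times\Real^\ell\times\Real^r$ on which \eqref{eq:J} has a unique minimizer
$\nu=\nu_y$. It satisfies \eqref{eq:A} and, for a unique $\beta=\beta_y$,
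\begin{equation}
\label{eq:ELy}
\log\frac{d\nu}{d\mu_\theta}=\KL{\nu}{\mu_\theta}+w_{0,\nu}+\beta\cdot w_\nu
-K(\nu\varphi-z)\cdot(\varphi-\nu\varphi).
\end{equation}
The maps $J$, $\beta_y$ and $\nu_y$ extend analytically near each point of $O$, and
$\nabla_uJ=\beta_y$. On $O\cap\{u\in B\}$ we have $J\ge I^\star$, with equality exactly on $Y$.
The map $y\mapsto(\theta,\nu_y)$ is a homeomorphism from the subanalytic set $Y$ onto $M$,
where measures carry the variation norm.
\end{proposition}

We identify $M$ with $Y$.

\subsection{The master identity}

For $y\in O$, sample from $\nu_y$ and write $\Ex'_y=N^{r/2}\Ex_{\nu_y}$. Put
\[
\begin{aligned}
S_N&=\textstyle\sum_{i\le N}w_{\nu_y}(X_i), &\qquad V_N&=N\{U_N(W)-u\}=S_N+T_N(W),\\
\xi_N&=\sqrt N(\PN-\nu_y)\varphi, & G_N&=T_N(L_{\beta_y})-\tfrac K2|\xi_N|^2 .
\end{aligned}
\]
The empirical counterpart of $y$ is $y_N=(\theta,\PN\varphi,U_N(W))$. Enlarge $\Wbb_N$ by two
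independent noises: a standard normal $\zeta\in\Real^\ell$, and $\zeta'\in\Real^r$ with a
continuous compactly supported density $\chi$. Put
\[
\tilde y_N=y_N+\big(0,\ (KN)^{-1/2}\zeta,\ -\zeta'/N\big).
\]
The noises do not enter $E_N$.

\begin{proposition}[Master identity]
\label{prop:master}
For every bounded measurable $\Psi$,
\begin{equation}
\label{eq:master}
\begin{aligned}
&\int\Psi(\tilde y_N,X_{1:N})\,\one_O(\tilde y_N)\,d\Wbb_N\\
&\quad=\Big(\frac{KN}{2\pi}\Big)^{\ell/2}N^{r/2}\int_O\rho(\theta)\,e^{-NJ(y)}\,
\Ex'_y\big[\Psi(y,X_{1:N})\,e^{G_N-\beta_y\cdot V_N}\chi(V_N)\big]\,dy .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Given $\theta$ and the sample, the last two components of $\tilde y_N$ have density
$(KN/2\pi)^{\ell/2}e^{-KN|\PN\varphi-z|^2/2}\,N^r\chi(V_N)$ at $(z,u)$. Sum \eqref{eq:ELy}
over the sample and expand the square about $\nu_y\varphi$. The terms in $w_{0,\nu_y}$ and the
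cross terms cancel, leaving
\[
NU_N(W_0)-\tfrac{KN}2|\PN\varphi-z|^2-\sum_i\log\frac{d\nu_y}{d\mu_\theta}(X_i)
=-NJ(y)-\beta_y\cdot S_N+T_N(W_0)-\tfrac K2|\xi_N|^2 .
\]
Since $S_N=V_N-T_N(W)$, the right side is $-NJ(y)-\beta_y\cdot V_N+G_N$.
\end{proof}

\subsection{Localization and the amplitude}

We first record bounds that are uniform in $y\in O$, in large $N$, and in unit cubes $\Omega$.
Since $U_N(\bar L_\beta)=P_\beta(\PN\varphi)+O(1/N)$, \eqref{eq:K} gives
$G_N\le C+T_N(h_{\beta_y})$. Lemma~\ref{lem:U}, \eqref{eq:small} and $N\le2N'$ then give, for
each fixed $p\ge1$,
\begin{equation}
\label{eq:Sbound}
\Ex'_y\big[1+e^{4G_N}+|G_N|^p+|T_N(W)|^p+|\xi_N|^p;\ S_N\in\Omega\big]\le C .
\end{equation}
On $\{V_N\in\Omega,\ S_N\in\Omega'\}$ we have
$|T_N(W)|\ge\operatorname{dist}(\Omega,\Omega')$. Apply Cauchy--Schwarz and \eqref{eq:Sbound}
with $p=2r+2$, and sum over a tiling by cubes $\Omega'$. For every random variable $\Xi\ge0$
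this gives the first inequality below, and the second is a special case:
\begin{equation}
\label{eq:Vbound}
\Ex'_y[\Xi;\,V_N\in\Omega]\le C\sup_{\Omega'}\Ex'_y[\Xi^2;\,S_N\in\Omega']^{1/2},
\qquad \Ex'_y[e^{2G_N};\,V_N\in\Omega]\le C .
\end{equation}

Let $\Delta_N$ be $N$ times the sup-norm distance from $U_N(W)$ to $B_N(0)$, so that
$E_N=\{\Delta_N\le c\}$. For $R\ge1$ put
\[
O_N^R=\{y\in O:u\in B_N(R)\},\qquad \II_N^R=\int_{O_N^R}e^{-NJ}dy,
\]
and let $\sigma_N^R$ be the corresponding probability, as in Section~\ref{sec:tame}.

\begin{lemma}[Localization]
\label{lem:loc}
Fix $R\ge1$ and a neighborhood $O'$ of $Y$.
\begin{enumerate}
\item $\II_N^R=e^{-NI^\star+o(N)}$, the mass $\sigma_N^R(O\setminus O')$ is exponentially
small, and $\II_N^R/\II_N^1$ has a finite limit.
\item For some $\delta>0$ and all large $N$,
$\Wbb_N(\Delta_N\le R,\ y_N\notin O')\le e^{-N(I^\star+\delta)}$.
\end{enumerate}
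\end{lemma}

By \eqref{eq:A} there is $t_0>0$ such that
$|\nu_y(e^{it\cdot w_{\nu_y}})|\le e^{-|t|^2/C}$ for $|t|\le2t_0$ and $y\in O$. Call a
Schwartz function \emph{slow} if its Fourier transform is supported in $\{|t|\le t_0\}$. Slow
probability densities exist. Put $\kappa_y=\det(2\pi\Sigma_{\nu_y})^{-1/2}$.

\begin{proposition}[Local limit theorem for the amplitude]
\label{prop:amp}
Fix $R\ge1$ and a tame parameter $\varpi$. Let $\psi(\varpi,v)$ be continuous with compact
support, or a Schwartz function of $v$ alone. With respect to $\sigma_N^R$:
\begin{enumerate}
\item $A_N(y)=\Ex'_y[e^{G_N}\psi(\varpi,V_N)]$ is admissible.
\item If $\psi$ is slow, $A_N$ is nonoscillating.
\item If no phase is lattice, $A_N$ is nonoscillating, and
$\Ex'_y\psi(\varpi,V_N)-\kappa_y\int\psi(\varpi,v)\,dv\to0$ in $L^1(\sigma_N^R)$.
\end{enumerate}
\end{proposition}

\section{The almost periodic de Finetti limit}
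\label{sec:limit}

For a probability $\pi$ on $M$, write $\Qbb_N\to\pi$ along a sequence of horizons if the
constraint posterior converges weakly to the $\theta$-marginal of $\pi$ and, for every $m$,
\[
\Qbb_N^{(m)}\ \longrightarrow\ \pi^{(m)}:=\int_M\nu^{\otimes m}\,\pi(d\theta,d\nu)
\quad\text{in total variation.}
\]

\begin{theorem}[Almost periodic de Finetti limit]
\label{thm:main}
Assume \textup{(A1)--(A4)}. There are $c_0<\infty$ and $p_1,p_2,\dots\in\mathcal P$ such that
$\gamma_N=(e^{ip_1(N)},e^{ip_2(N)},\dots)$ is equidistributed in a closed subgroup $\Gbb$ of
the infinite torus, and the following hold for every $c>c_0$ outside a countable set.
\begin{enumerate}
\item There are a set $\Gbb_c\subseteq\Gbb$ of full Haar measure and a weakly continuous map
$\gamma\mapsto\pi_\gamma$ from $\Gbb_c$ to the probabilities on $M$ such that
\[
\Qbb_N\to\pi_\gamma\quad\text{along every sequence of horizons on which }
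\gamma_N\to\gamma\in\Gbb_c .
\]
\item Let $N$ be uniform among the horizons up to $n$ at which $\Qbb_N$ is defined. As
$n\to\infty$, the random measure $\Qbb_N^{(m)}$ converges in distribution to
$\pi_\gamma^{(m)}$ with $\gamma$ Haar distributed. Its mean converges in total variation to
$\bar\pi^{(m)}$, where $\bar\pi=\int\pi_\gamma\,d\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z_N=(KN/2\pi)^{\ell/2}N^{r/2}\II_N^1$, and let $\mm_N$ be the image of $\Wbb_N/Z_N$ under
$(y_N,\Delta_N)$.

\emph{Step 1: test functions give almost periodic sequences.} Fix $R\ge1$. Choose $R'\ge R$ so
that $\Delta_N\le R$ and $\chi(V_N)>0$ force $u\in B_N(R')$. By \eqref{eq:master},
\eqref{eq:Vbound} and Lemma~\ref{lem:loc}(i),
$\Wbb_N(\Delta_N\le R,\ \tilde y_N\in O)\le CZ_N$. The noise $\tilde y_N-y_N$ tends to zero in
probability and is independent of the data. With Lemma~\ref{lem:loc} this gives
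\begin{equation}
\label{eq:mass}
\Wbb_N(\Delta_N\le R)\le CZ_N,\qquad \Wbb_N(\Delta_N\le R,\ \tilde y_N\notin O)=o(Z_N).
\end{equation}
Let $f(y,\Delta)$ be bounded, uniformly continuous in $y$, and zero for $\Delta>R$. Replacing
$y_N$ by $\tilde y_N$ and using \eqref{eq:master},
\begin{equation}
\label{eq:mN}
\mm_N(f)=\frac{\II_N^{R'}}{\II_N^1}\int\rho(\theta)\,
\Ex'_y\big[e^{G_N-\beta_y\cdot V_N}\chi(V_N)f(y,\Delta_N)\big]\,\sigma_N^{R'}(dy)+o(1).
\end{equation}
Here
\[
\Delta_N=\max_j\max\big\{0,\ N(a_j(N)-u_j)-V_{N,j},\ N(u_j-b_j(N))+V_{N,j}\big\}.
\]
The numbers $N(a_j(N)-u_j)$ and $N(u_j-b_j(N))$ are at most $R'$. Truncating them below at a
large negative constant does not change $\Delta_N$ when $\chi(V_N)>0$. So $\Delta_N$ is a
continuous function of $V_N$ and a tame parameter. By Propositions~\ref{prop:amp}(i)
and~\ref{prop:laplace}(ii), $\mm_N(f)$ is almost periodic for every continuous compactly
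supported $f$.

\emph{Step 2: the denominator.} Let $\psi$ be a slow probability density. Fourier inversion
and the choice of $t_0$ give $\Ex'_y\psi(S_N)\to\kappa_y$ uniformly on $O$, and $\kappa_y$ is
bounded below. By \eqref{eq:Sbound} and Markov's inequality,
\[
\Ex'_y\big[\psi(S_N);\ |S_N|+|T_N(W)|+|G_N|>L\big]\le C/L .
\]
So for some $L$, the quantity $\Ex'_y\one\{|V_N|\le L,\ |G_N|\le L\}$ is bounded below,
uniformly on $O$ and for large $N$. Apply \eqref{eq:master} with $\chi>0$ on $\{|v|\le L\}$
and $\Psi=\one\{u\in B_N(1),\ |V_N|\le L\}$. With $c_0=L+1$ we obtain
\begin{equation}
\label{eq:lower}
\liminf_N\mm_N(\Delta\le c_0)>0 .
\end{equation}
In particular $\Qbb_N$ is defined for all large $N$ when $c\ge c_0$.

\emph{Step 3: the group.} List as $p_1,p_2,\dots$ the elements of $\mathcal P$ used to
approximate $\mm_N(f)$ for a countable dense family of test functions $f$. Let $\Gbb$ be the
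closed group generated by the $\gamma_N$. A character of the torus takes the values
$e^{i(\alpha N+q(N))}$ along $\gamma_N$, where $q\in\mathcal P$ has no linear term. If
$\alpha\notin2\pi\mathbb Z$, consecutive ratios tend to $e^{i\alpha}\ne1$, so the Ces\`aro
means tend to zero. If $\alpha\in2\pi\mathbb Z$ and $q\ne0$, they tend to zero by Fej\'er's
theorem, since $q'\to0$ eventually monotonically and $N|q'(N)|\to\infty$. In the remaining
case the character is trivial on $\Gbb$. Weyl's criterion gives equidistribution.

Consequently $\limsup_N|F(\gamma_N)|=\max_{\Gbb}|F|$ for continuous $F$. The trigonometric
approximations of $\mm_N(f)$ therefore converge uniformly on $\Gbb$ to a continuous $F_f$ with
$\mm_N(f)-F_f(\gamma_N)\to0$. By \eqref{eq:mass} this extends to all continuous compactly
supported $f$. So $\mm_N$ converges vaguely along $\gamma_N\to\gamma$, to a measure
$\mm_\gamma$ that depends continuously on $\gamma$. By Lemma~\ref{lem:loc} it is carried by
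$Y\times[0,\infty)$, and by \eqref{eq:lower} it charges $Y\times[0,c_0]$.

The measure $\int\mm_\gamma\,d\gamma$ is locally finite, so it charges $Y\times\{c\}$ for only
countably many $c$. For any other $c>c_0$, the set
$\Gbb_c=\{\gamma:\mm_\gamma(Y\times\{c\})=0\}$ has full measure. Let $\pi_\gamma$ be the
normalization of $\mm_\gamma(\,\cdot\times[0,c])$. By the portmanteau theorem, $\pi_\gamma$ is
continuous on $\Gbb_c$, and the law of $y_N$ under $\Qbb_N$ tends to $\pi_\gamma$ along
$\gamma_N\to\gamma\in\Gbb_c$.

\emph{Step 4: blocks.} Let $F$ be measurable on $\X^m$ with $|F|\le1$, and let $\bar F$ be its
symmetrization. By exchangeability, $\Qbb_N^{(m)}F$ is the $\Qbb_N$-mean of $U_N(\bar F)$. Put
$\Xi=|U_N(\bar F)-\nu_y^{\otimes m}F|$. Hoeffding's inequality \citep{hoeffding} and
Lemma~\ref{lem:U}(iii) give $\Ex'_y[\Xi^4;S_N\in\Omega]\le C_mN^{-2}$. Then
\eqref{eq:Vbound} and Cauchy--Schwarz give $\Ex'_y[e^{G_N}\Xi;V_N\in\Omega]\le C_mN^{-1/2}$.
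By \eqref{eq:master}, \eqref{eq:mass} and \eqref{eq:lower},
\[
\sup_F\Big|\Qbb_N^{(m)}F-\int\one_O(\tilde y_N)\,\nu_{\tilde y_N}^{\otimes m}F\,d\Qbb_N\Big|
\to0 .
\]
The functions $y\mapsto\nu_y^{\otimes m}F$ are equicontinuous on $O$. So for any $c\ge c_0$,
weak convergence of the law of $y_N$ to $\pi$ implies $\Qbb_N\to\pi$. This proves (i). For a
uniform horizon, $(1/N,\gamma_N)$ converges in law to $(0,\gamma)$. Part (ii) then follows from
(i) by Skorokhod representation and bounded convergence.
\end{proof}

Each limit defines an infinite exchangeable law $\int\nu^{\otimes\infty}d\pi$. By
Proposition~\ref{prop:chart} its directing measure lies in the finite-dimensional family
$(\nu_y)_{y\in Y}$, so prediction under it is parametric Bayesian prediction.

\subsection{Reachability and uniqueness of the limit}

Following \citep{pz}, call the constraint \emph{reachable} if $W_0=0$ and $I^\star=0$. Every
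phase then has $\nu=\mu_\theta$, and \eqref{eq:EL} gives $\beta=0$.

\begin{theorem}[Convergence of the full sequence]
\label{thm:conv}
Assume \textup{(A1)--(A4)} and one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item no phase is lattice;
\item every phase has $\beta=0$, as for a reachable constraint, and
$N\{b_j(N)-a_j(N)\}\to\infty$ for each $j$.
\end{enumerate}
Then for every $c>c_0$ there is a probability $\pi$ on $M$ with $\Qbb_N\to\pi$ as
$N\to\infty$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:mN} and Propositions~\ref{prop:amp}(iii) and~\ref{prop:laplace}(ii), $\mm_N$
converges vaguely. It remains to exclude mass on $\{\Delta=c\}$. For small $\delta$, the set of
$v$ in the support of $\chi$ at which $|\Delta_N-c|\le2\delta$ has volume $O(\delta)$,
uniformly in $(y,N)$. Majorize $\one\{|\Delta-c|\le\delta\}$ by a continuous function and use
\eqref{eq:mN}, Cauchy--Schwarz, \eqref{eq:Vbound} and Proposition~\ref{prop:amp}(iii). This
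gives $\limsup_N\mm_N(|\Delta-c|\le\delta)\le C\sqrt\delta$. Now \eqref{eq:lower} and Step~4
apply.

(b) Fix $R$ and consider the part of $O_N^R$ where $|u_j-a_j(N)|\le R/N$. Given $n$, we have
$|\nabla_uJ|\le1/(3nR)$ near $Y$. There, the shifts of $u_j$ by $3iR/N$, $1\le i\le n$, change
$NJ$ by at most one, and for large $N$ they give $n$ disjoint subsets of $O_N^R$. So this part
has $\sigma_N^R$-mass at most $e/n+o(1)$, which means that its mass tends to zero. The same
holds at $b_j(N)$. Away from the faces $\Delta_N=0$, and $\beta_y\to0$ in
$\sigma_N^R$-probability. For continuous $f(y)$, \eqref{eq:mN} therefore becomes
\[
\mm_N\big(f(y)\one\{\Delta\le c\}\big)
=\int\rho(\theta)f(y)\,\Ex'_y[e^{G_N}\chi(V_N)]\,\sigma_N^1(dy)+o(1).
\]
The left side does not involve $\chi$. By \eqref{eq:Vbound} and truncation, the relation
extends to every Schwartz probability density $\chi$. Take $\chi$ slow. The right side
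converges by Propositions~\ref{prop:amp}(ii) and~\ref{prop:laplace}(ii). Again
\eqref{eq:lower} and Step~4 apply.
\end{proof}

\begin{remark}[Wide windows need no margin]
The constant $c_0$ depends on the endpoints only through $B$. If
$N\{b_j(N)-a_j(N)\}\to\infty$ for all $j$, we may move the endpoints inward by $(c_0+1)/N$.
Theorem~\ref{thm:conv} then covers $c=0$, and so the usual windows of radius $N^{-1/2}$.
\end{remark}

\section{Thermodynamic reading}
\label{sec:thermo}

\emph{Canonical ensembles.} When $r=0$ and the baseline is fixed, (A1), (A3) and (A4) are
automatic, and no phase is lattice. Theorem~\ref{thm:conv}(a) becomes the following.

\begin{corollary}[Mean-field thermodynamic limit]
\label{cor:mf}
Let $\mu$ be a probability on any measurable space and $W_0$ any bounded symmetric measurable
kernel. The finite-dimensional marginals of the Gibbs measures proportional to
$e^{NU_N(W_0)}\mu^{\otimes N}$ converge in total variation, along the full sequence, to those
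of a mixture of i.i.d.\ laws minimizing $\KL{\nu}{\mu}-\nu^{\otimes k}W_0$.
\end{corollary}

\emph{Selection by the window.} The multiplier $\beta$ plays the role of an inverse
temperature. A shrinking window that is wide on the scale $1/N$ keeps only the coldest phases.

\begin{corollary}[The coldest phases survive]
\label{cor:cold}
Assume \textup{(A1)--(A4)} and $c>c_0$, with $a_j(N)=a_j-N^{-q}$ and $b_j(N)=b_j+N^{-q}$ for a
rational $q\in(0,1)$. Every limit point of the law of $y_N$ under $\Qbb_N$ is carried by the
phases that maximize $\|\beta\|_1$.
\end{corollary}

\begin{proof}
Let $\beta^\star$ be the maximum and fix $R$. Move a maximizing point of $Y$ by
$-N^{-q}\operatorname{sgn}\beta$ in $u$. This shows that the essential infimum of $J$ on
$O_N^R$ satisfies $J_N\le I^\star-N^{-q}(\beta^\star-o(1))$. Near a phase with
$\|\beta\|_1<\beta^\star-2\delta$, projecting $u$ onto $B$ gives
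$J\ge I^\star-N^{-q}(\beta^\star-\delta)$ on $O_N^R$ for large $N$. There
$N(J-J_N)\to\infty$, so the $\sigma_N^R$-mass vanishes by Proposition~\ref{prop:laplace}(i).
Conclude with \eqref{eq:mN}, \eqref{eq:Vbound} and \eqref{eq:lower}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Bernoulli components}
\label{sec:osc}

We complete Example~\ref{ex:osc}. For $\alpha\in(0,1)$ let $p(\alpha)$ have log odds one less
than those of $\alpha$. Then
\[
\KL{\Ber(\alpha)}{\Ber(p(\alpha))}=\alpha+\log(1-\alpha+\alpha/e).
\]
This function is strictly concave and vanishes at $0$ and $1$. So it takes a common value
$I^\star$ at two points $\alpha_1,\alpha_2$ whose difference is irrational. Fix
$q\in(\max_j\alpha_j,1)$ and give equal prior mass to
\[
\mu_1=\Ber(p(\alpha_1))\otimes\Ber(q),\qquad \mu_2=\Ber(q)\otimes\Ber(p(\alpha_2)).
\]
Under $\mu_j$ the constraint on the other coordinate has probability tending to one. The $j$th
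constraint asks for at least $n_j=\lceil N\alpha_j-\sqrt N-c\rceil$ successes. Stirling's
formula and a geometric sum give
\[
\Pr_{\mu_j}(E_N)\sim\frac{C_j}{\sqrt N}
\exp\Big\{-NI^\star-(n_j-N\alpha_j)-\frac{(n_j-N\alpha_j)^2}{2N\alpha_j(1-\alpha_j)}\Big\}.
\]
The last term converges, and $n_j-N\alpha_j=-\sqrt N-c+\{\sqrt N+c-N\alpha_j\}$. This proves
\eqref{eq:odds}. The log odds are bounded and equal $C+N(\alpha_1-\alpha_2)+o(1)$ modulo one,
so they have uncountably many limit points. The two projections
$\Ber(\alpha_1)\otimes\Ber(q)$ and $\Ber(q)\otimes\Ber(\alpha_2)$ differ, so the same is true
of $\Qbb_N^{(1)}$. Assumptions (A1)--(A4) hold, as do the componentwise assumptions of
\citep{pz}.

\subsection{A smooth prior with no Ces\`aro limit}
\label{sec:smooth}

We use two flat wells that take turns to dominate, a mechanism known from zero-temperature
limits \citep{ver}. Let $\X=\{0,1,\sqrt2\}\times\{0,1\}$, let $g$ be the first coordinate, and
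let $E_N=\{\PN g\ge1-c/N\}$ with $c\ge0$. For $s\ge0$ let $\lambda_s$ be the law on
$\{0,1,\sqrt2\}$ proportional to $e^{-sx}$, and let $e_N(s)$ be the probability of $E_N$ when
$g$ has law $\lambda_s$. The mean $\bar g$ of $\lambda_0$ is less than one. Bounding the
likelihood ratio on $E_N$ by Jensen's inequality gives
\begin{equation}
\label{eq:flat}
e_N(s)\le e_N(0)\,e^{-s\{N(1-\bar g)-c\}} .
\end{equation}

Let $\mathcal F$ be the complete metric space of pairs $(s_1,s_2)$ of nonnegative $C^\infty$
functions on $[0,1]$ that vanish to infinite order at $0$. Given such a pair, draw
$i\in\{1,2\}$ and $\theta\in[0,1]$ uniformly, and use the component
$\lambda_{s_i(\theta)}\otimes\Ber(i/3)$. The posterior probability of $i=1$ is
\[
P_N=\frac{\int e_N(s_1(\theta))\,d\theta}
{\int e_N(s_1(\theta))\,d\theta+\int e_N(s_2(\theta))\,d\theta},
\]
which is continuous on $\mathcal F$. By \eqref{eq:flat}, $P_N\to1$ if $s_1$ vanishes near $0$
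and $s_2>0$ on $(0,1]$. Such pairs are dense: cut off $s_1$ near $0$, and add a small multiple
of $e^{-1/\theta}$ to $s_2$. So for each $L$, the pairs with $n^{-1}\sum_{N\le n}P_N>1-1/L$
for some $n>L$ form a dense open set. The same holds for $1-P_N$.

By Baire's theorem there is a pair for which the Ces\`aro means of $P_N$ have upper limit $1$
and lower limit $0$. The second coordinate of $X_1$ has mean $(2-P_N)/3$, so $\Qbb_N^{(1)}$
has no Ces\`aro limit. All phases are regular and none is lattice. Only analyticity is
missing.

\section{Discussion}
\label{sec:discussion}

A global constraint need not select a single limiting Bayesian model. For analytic priors,
regular bounded constraints, and power-law windows with a large nonexceptional margin, it
selects a compact group and a limiting model at almost every point of that group. Under these
assumptions oscillation requires a lattice phase. It also requires a nonzero multiplier or a
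window side of order $1/N$. Degeneracy of the minimizers never causes it alone.

Several limitations remain. We do not treat unbounded kernels, infinite-dimensional priors, or
phases at which (A4) fails, and we obtain no rate of convergence. The countably many margins
excluded from Theorem~\ref{thm:main} are those at which limiting mass sits exactly on a face
of the window. Acceptance is then decided by terms of order $o(1/N)$ in the statistic, which
our local limit theorem does not resolve. We do not know whether the Ces\`aro limit always
exists at those margins.

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\hline
Symbol & Meaning & Defined\\
\hline
$B_N(c),\ E_N$ & window with margin $c$, constraint event & \eqref{eq:window}\\
$\Wbb_N,\ \Qbb_N$ & weighted law, constrained law & \eqref{eq:QN}\\
$w_\nu,\ \Sigma_\nu$ & influence functions, their covariance & \S\ref{sec:background}\\
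$I^\star,\ M,\ \beta$ & minimal cost, phases, multiplier & \eqref{eq:Istar}, \eqref{eq:EL}\\
$J,\ Y,\ O,\ \nu_y$ & reduced cost, its minimizers, chart & Proposition~\ref{prop:chart}\\
$\Ex'_y,\ S_N,\ V_N,\ G_N$ & rescaled expectation, local variables & \S\ref{sec:master}\\
$\Delta_N,\ \sigma_N^R$ & overshoot, Laplace measure & \S\ref{sec:master}\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{The variational problem}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
(i) Let $\mu_0=\sum_i2^{-i}\mu_{\theta_i}$ for a dense sequence $(\theta_i)$. The densities of
the $\mu_\theta$ form a compact subset of $L^1(\mu_0)$. On $\mathcal K$ we have
$\nu(F)\log\{1/\mu_\theta(F)\}\le C_1+\log2$ for every set $F$. So the densities $d\nu/d\mu_0$
are uniformly integrable, and so are their tensor powers. Any bounded kernel is a limit in
$L^2(\mu_0^{\otimes k})$ of its conditional expectations on product partitions. Uniform
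integrability makes the approximation uniform on $\mathcal K$. Hence integrals of bounded
kernels of any order are continuous on $\mathcal K$; this covers $H_j$ and $\Sigma_\nu$. Lower
semicontinuity follows from $\KL{\nu}{\mu}=\sup_f\{\nu f-\log\mu e^f\}$ over bounded $f$.
Compactness follows from the Dunford--Pettis theorem.

(ii) The first claim follows from (i). Fix a phase and write $w=w_\nu$. Let $f$ be bounded
with $\nu f=0$ and $\nu(fw)=0$. Since $\Sigma_\nu$ is invertible, the implicit function theorem
gives $e(t)=O(t^2)$ in $\Real^r$ such that $H$ is constant along $(1+tf+e(t)\cdot w)\nu$.
Differentiating the objective at $t=0$ gives
$\nu[f(\log(d\nu/d\mu_\theta)-w_{0,\nu})]=0$. This proves \eqref{eq:EL} $\nu$-a.e., the
constant being fixed by integration against $\nu$.

Suppose that $F=\{d\nu/d\mu_\theta=0\}$ has positive $\mu_\theta$-measure. There is
$e(t)=O(t)$ such that $H$ is constant along
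$(1-t)(1+e(t)\cdot w)\nu+t\mu_\theta(\cdot\mid F)$. The objective changes by $t\log t+O(t)$,
which is negative for small $t>0$. So \eqref{eq:EL} holds $\mu_\theta$-a.e.

Continuity and compactness bound $\Sigma_\nu^{-1}$ on $M$. Since
$\nu|\log(d\nu/d\mu_\theta)|\le\KL{\nu}{\mu_\theta}+2/e$, \eqref{eq:EL} bounds
$\nu|\beta\cdot w|$. The inequality
$\beta^\top\Sigma_\nu\beta\le|\beta|\sup|w|\cdot\nu|\beta\cdot w|$ then bounds $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
\emph{Local solutions.} Let $\mathcal B$ be the Banach space of bounded measurable functions.
For $(f,\beta)\in\mathcal B\times\Real^r$ put $\nu=e^f\mu_\theta/\mu_\theta(e^f)$, and
consider
\begin{equation}
\label{eq:system}
f-k\int L_\beta(\cdot,x)\,\nu^{\otimes(k-1)}(dx)+K(\nu\varphi-z)\cdot\varphi=0,
\qquad H(\nu)-u=0 .
\end{equation}
The left sides are analytic in $(y,f,\beta)$. By \eqref{eq:EL}, each phase gives a solution at
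its point of $Y$. The derivative in $(f,\beta)$ there is
\begin{equation}
\label{eq:lin}
(\dot f,\dot\beta)\mapsto
\big(\dot f-\mathcal T\dot f-\dot\beta\cdot(w_\nu+kH(\nu)),\ \nu(w_\nu\dot f)\big),
\end{equation}
where $\mathcal T\dot f(x)=\operatorname{Cov}_\nu(t(x,\cdot),\dot f)$ and
\[
t(x,x')=k(k-1)\int L_\beta(x,x',\cdot)\,d\nu^{\otimes(k-2)}-K\varphi(x)\cdot\varphi(x').
\]

On $L^2(\nu)$ modulo constants, $\mathcal T$ is self-adjoint. By \eqref{eq:K}, the terms from
$\bar L_\beta$ and $K$ together give a nonpositive form. By \eqref{eq:small}, the term from
$h_\beta$ has norm at most $(k-1)/k$. So $\mathrm{Id}-\mathcal T\ge1/k$, and the matrix
$\langle w_\nu,(\mathrm{Id}-\mathcal T)^{-1}w_\nu\rangle$ is positive definite by (A4). Thus
the value of \eqref{eq:lin} can be prescribed modulo constants and null functions, and it
determines $\dot\beta$ and the class of $\dot f$. Since $\mathcal T$ maps such classes
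boundedly into $\mathcal B$, the first component of \eqref{eq:lin} then determines a unique
solution $\dot f\in\mathcal B$. So \eqref{eq:lin} is invertible.

The analytic implicit function theorem gives an analytic solution of \eqref{eq:system} near
each point of $Y$. For $\theta\in\Theta$ it satisfies \eqref{eq:ELy}, and after shrinking the
neighborhood it satisfies \eqref{eq:A}.

\emph{Minimality.} Let $(\nu,\beta)$ be such a solution at $y$, and let $\nu'$ have finite
entropy and $H(\nu')=u$. By the entropy inequality and \eqref{eq:small}, with $T_N$ centered
at $\nu$,
\[
8N\,\nu'^{\otimes k}h_\beta^\circ=8\,\Ex_{\nu'}T_N(h_\beta)\le N\KL{\nu'}{\nu}+\log C .
\]
So $\nu'^{\otimes k}h_\beta^\circ\le\KL{\nu'}{\nu}/8$. By \eqref{eq:K},
$\nu'^{\otimes k}\bar L_\beta^\circ\le\frac K2|\nu'\varphi-\nu\varphi|^2$. By \eqref{eq:ELy}
and $H(\nu')=H(\nu)$, the objective in \eqref{eq:J} at $\nu'$ exceeds its value at $\nu$ by
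\[
\KL{\nu'}{\nu}-\nu'^{\otimes k}L_\beta^\circ+\tfrac K2|\nu'\varphi-\nu\varphi|^2
\ \ge\ \tfrac78\KL{\nu'}{\nu}.
\]
Hence $\nu$ is the unique minimizer, and the local solutions agree where $\theta\in\Theta$.

Cover $Y$ by the interiors of finitely many closed boxes, each inside the domain of a local
solution. Let $O$ be their union intersected with $\{\theta\in\Theta\}$. Differentiating the
objective along a variation $\dot u$ and using \eqref{eq:ELy} gives
$\dot J=\beta\cdot\dot\nu(w_\nu)=\beta\cdot\dot u$. For $u\in B$, comparison of \eqref{eq:J}
with \eqref{eq:Istar} gives $J\ge I^\star$, with equality if and only if
$(\theta,\nu_y)\in M$ and $z=\nu_y\varphi$. So $Y$ is subanalytic, and
$y\mapsto(\theta,\nu_y)$ is a continuous bijection from the compact set $Y$ onto $M$.
\end{proof}

\subsection{Probability estimates}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
(i) The statistic $U_N(|h|)$ is an average of means of $n=\lfloor N/k\rfloor\ge N/(2k)$
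independent terms \citep{hoeffding}. By Jensen's inequality,
\[
\Pr(|U_N(h)|\ge x)\le e^{-\tau nx}(\nu^{\otimes k}e^{\tau|h|})^n
\le\exp\{-\tau n(x-e^{\tau A}\eta)\}.
\]
Take $\tau=4kL$ and $\eta=\delta e^{-\tau A}/2$.

(ii) Hoeffding's decomposition gives $T_N(h)=N\sum_{i=2}^k\binom kiU_N(h_i)$, where $h_i$ is
completely degenerate of order $i$, $|h_i|\le2^kA$ and $\|h_i\|_2\le\|h\|_2$. The identity
$\Ex U_N(h_i)^2=\binom Ni^{-1}\|h_i\|_2^2$ gives the second-moment bound. The Bernstein
inequality of Arcones and Gin\'e \citep[Proposition~2.3]{ag} states, in this normalization and
for $\|h_i\|_2\le\eta$, that
\[
\Pr(|U_N(h_i)|\ge x)\le
C_k\exp\Big\{-\frac{Nx^{2/i}}{C_k\,(\eta^{2/i}+(Ax^{1/i})^{2/(i+1)})}\Big\}.
\]
Given $L$, this is at most $C_ke^{-LNx}$ for $x\le\delta$ once $\delta$ and $\eta$ are small,
because $x^{2/i}\ge x$. Part (i) covers $x\ge\delta$. Taking $L$ large and using H\"older's
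inequality gives the exponential moment. Applying it to a small multiple of a general $h$
bounds all moments.

(iii) $U_N(h)$ is the average of the $U$-statistics of the subsamples of size $N'$. By
Jensen's inequality and symmetry, $U_N(h)$ may be replaced on the left by $U_{N'}(h)$.
Condition on $X_{1:N'}$. Esseen's inequality \citep{esseen} bounds the probability that
$S_N-S_{N'}$ lies in any unit cube by
$C_\delta\int_{|t|\le\delta}|\nu(e^{it\cdot w})|^{N-N'}dt$. For small $\delta$ this is at most
$CN^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
(i) Since $\Theta$ is the closure of its interior, every neighborhood of a point of $Y$ meets
$O_N^R$ in positive volume for large $N$. Limit points of the sets $O_N^R$ have $u\in B$. By
Proposition~\ref{prop:chart} and compactness, $J_N\to I^\star$, and $J\ge I^\star+\delta$ on
$O_N^R\setminus O'$ for some $\delta>0$ and large $N$. Proposition~\ref{prop:laplace}(i) gives
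the first two claims.

The box $B_N(R)$ is covered by a bounded number of translates of $B_N(1)$ by vectors of size
$O(1/N)$, and $J$ is Lipschitz in $u$ near $Y$. So $\II_N^R/\II_N^1$ is bounded. Its reciprocal
$\sigma_N^R(O_N^1)$ converges by Proposition~\ref{prop:laplace}(ii), since the indicator of
$O_N^1$ is a tame parameter.

(ii) Take $C_1=|I^\star|+\sup|W_0|+1$ in Lemma~\ref{lem:min}, and use the sup norm on
$\Real^r$. By compactness there is $\delta\in(0,1)$ such that $(\theta,\nu\varphi,u)\in O'$
whenever $(\theta,\nu)\in\mathcal K$ and
\[
|u-H(\nu)|\le\delta,\qquad \operatorname{dist}(u,B)\le\delta,\qquad
\KL{\nu}{\mu_\theta}-H_0(\nu)\le I^\star+2\delta .
\]
By Lemmas~\ref{lem:min}(i) and~\ref{lem:U}(i), there are step kernels $W_j'$ on a refinement
$(F_a)$ of our partition such that $|\nu^{\otimes k}(W_j-W_j')|\le\delta/3$ on $\mathcal K$,
and such that $|U_N(W_j-W_j')|\ge\delta/3$ has probability at most $e^{-C_1N}$ under every
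$\mu_\theta$.

To a type $(q_a)$ of positive probability associate $\nu=\sum_aq_a\mu_\theta(\cdot\mid F_a)$.
The type has probability at most $e^{-N\KL{\nu}{\mu_\theta}}$, and there are polynomially many
types. The exceptional events above and the types with $(\theta,\nu)\notin\mathcal K$ have
total $\Wbb_N$-mass at most $N^Ce^{-N(I^\star+1)}$. On the rest, $\PN\varphi=\nu\varphi$ and
$|U_N(W_j)-H_j(\nu)|\le\delta$ for $0\le j\le r$ and large $N$. If also $\Delta_N\le R$ and
$y_N\notin O'$, then $\KL{\nu}{\mu_\theta}-H_0(\nu)>I^\star+2\delta$. Each such type
contributes at most $e^{-N(I^\star+\delta)}$. Sum over types and halve $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
Let $\varphi'$ be the vector of indicators of a refinement of our partition, and put
$\xi'_N=\sqrt N(\PN-\nu_y)\varphi'$. The bound \eqref{eq:Sbound} also holds for $\xi_N'$. When
$r=0$, integrals over $\Real^r$ are omitted.

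\emph{Step 1: resonances.} Let $\psi(s)=\int\hat\psi(t)e^{it\cdot s}dt$ with $\hat\psi$ smooth
and compactly supported, and fix $\tau$. Then
\begin{equation}
\label{eq:fourier}
\Ex'_y\big[\psi(S_N)e^{i\tau\cdot\xi_N'}\big]
=N^{r/2}\int\hat\psi(t)\,\Lambda_y(t,\tau/\sqrt N)^N\,dt,
\end{equation}
where $\Lambda_y(t,\tau)=\nu_y\exp\{it\cdot w_{\nu_y}+i\tau\cdot(\varphi'-\nu_y\varphi')\}$ is
jointly analytic. The set
\[
\mathcal R=\{(y,t)\in Y\times\operatorname{supp}\hat\psi:\ |\Lambda_y(t,0)|=1\}
\]
is compact. By a partition of unity, write $\hat\psi(t)$ as a finite sum of continuous pieces
$b(y,t)$, each supported close to a point of $\mathcal R$, and a remainder that vanishes near
$\mathcal R$. The remainder contributes $O(N^{r/2})$ for all $y$, and an exponentially small
amount for $y$ near $Y$. It is negligible by Lemma~\ref{lem:loc}(i).

Consider a piece near $(y^*,t^*)\in\mathcal R$, and let $\lambda$ be a local branch of
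$\log\Lambda$. The function $e^{it^*\cdot w_{\nu_{y^*}}}$ is $\nu_{y^*}$-a.s.\ constant. So at
$(y^*,t^*,0)$ we have $\nabla_t\lambda=0$ and $\nabla_t^2\lambda=-\Sigma_{\nu_{y^*}}$. For $y$
near $y^*$, the function $\Re\lambda_y(\cdot,0)$ is therefore uniformly strictly concave near
$t^*$, with a maximizer $t(y)$ that is analytic in $y$. Let $\lambda_0(y)$, $\lambda_1(y)$ and
$\lambda_2(y)$ be the value, gradient and Hessian of $\lambda_y$ at $(t(y),0)$.

For a centered $g$, Cauchy--Schwarz gives
$|\nu_y(ge^{it\cdot w_{\nu_y}})|^2\le\nu_y(g^2)(1-|\Lambda_y(t,0)|^2)$. Hence, with
$x=(-N\Re\lambda_0)^{1/2}$,
\begin{equation}
\label{eq:grad}
\sqrt N\,|\lambda_1|\le Cx .
\end{equation}
Substitute $t=t(y)+s/\sqrt N$ in \eqref{eq:fourier}. By Taylor's formula, concavity and
\eqref{eq:grad}, the integrand is at most $Ce^{-x^2/2-|s|^2/C}$ in modulus. Uniformly in $y$,
the piece therefore equals
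\begin{equation}
\label{eq:piece}
e^{iN\Im\lambda_0}\,b(y,t(y))\int
\exp\Big\{-x^2+\sqrt N\lambda_1\cdot(s,\tau)+\tfrac12(s,\tau)^\top\lambda_2(s,\tau)\Big\}\,ds
+o(1),
\end{equation}
and this integral is $O(e^{-x^2/2})$. A continuous cutoff at a large value of $x$ thus costs
arbitrarily little. After the cutoff, $(y,x,\sqrt N\lambda_1,\lambda_2)$ is a tame parameter
by \eqref{eq:grad}. So \eqref{eq:fourier} is admissible.

If $t^*=0$, then $t(y)=0$, $\lambda_0=0$ and $\lambda_1=0$. Hence if
$\mathcal R\subseteq Y\times\{0\}$, then \eqref{eq:fourier} is nonoscillating and equals
\begin{equation}
\label{eq:gauss}
\kappa_y\,\Ex e^{i\tau\cdot\xi_y}\int\psi(s)\,ds+o(1)\qquad\text{in }L^1(\sigma_N^R).
\end{equation}
Here $\xi_y$ is centered Gaussian, with the covariance of the residual of $\varphi'$ after
regression on $w_{\nu_y}$.

\emph{Step 2: general functions of $(S_N,\xi_N')$.} Let $F(y,s,\xi)$ be continuous, with
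compact support in $\xi$ and with $(1+|s|)^{r+2}F$ bounded. By \eqref{eq:Sbound}, and for any
measurable $F$,
\[
|\Ex'_yF(y,S_N,\xi_N')|\le C\|F\|_*,\qquad
\|F\|_*=\sup\,(1+|s|)^{r+1}(1+|\xi|)^{-1}|F| .
\]
Our $F$ is a $\|\cdot\|_*$-limit of finite sums $\sum f(y)\psi(s)e^{i\tau\cdot\xi}$ with $f$
continuous and $\psi$ as in Step~1. To see this, truncate in $s$ and approximate by sums of
products of smooth compactly supported functions. Then cut off the Fourier transform of each
factor in $s$. Periodize each factor in $\xi$ with a large period, and approximate it by a
trigonometric polynomial. So $\Ex'_yF(y,S_N,\xi'_N)$ is admissible.

If no phase is lattice, then always $\mathcal R\subseteq Y\times\{0\}$. By \eqref{eq:gauss},
$\Ex'_yF$ is nonoscillating and equals $\kappa_y\int\Ex F(y,s,\xi_y)\,ds+o(1)$ in
$L^1(\sigma_N^R)$.

If $F$ is slow in $s$, it is unchanged by convolution in $s$ with a suitable Schwartz function
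whose spectrum lies in $\{|t|\le2t_0\}$. This convolution is bounded for $\|\cdot\|_*$, so we
may apply it to the approximants. For these $\mathcal R\subseteq Y\times\{0\}$, and $\Ex'_yF$
is again nonoscillating.

\emph{Step 3: the nonlinear terms.} A continuous compactly supported $\psi(\varpi,v)$ is a
uniform limit of sums $\sum f_i(\varpi)\psi_i(v)$, with smooth $\psi_i$ supported in a fixed
ball. By \eqref{eq:Vbound} it suffices to treat a Schwartz function $\psi(v)$. Also by
\eqref{eq:Vbound}, replacing $e^{G_N}$ by $\min(e^{G_N},L)$ costs $O(1/L)$. The function
$\Phi(g,v)=\min(e^g,L)\psi(v)$ satisfies
\begin{equation}
\label{eq:lip}
|\Phi(g,v)-\Phi(g',v')|\le C_L(|g-g'|+|v-v'|)\{(1+|v|)^{-r-1}+(1+|v'|)^{-r-1}\}.
\end{equation}

Choose step kernels $W_j'$, with the same bounds as $W_j$, that are within $\varepsilon$ of
$W_j$ in $L^2(\nu_y^{\otimes k})$ for all $y\in O$. In $G_N$ and $V_N$ replace each $T_N(W_j)$
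by $T_N(W_j')$, leaving $S_N$ unchanged. The first inequality of \eqref{eq:Vbound} holds for
the new $V_N$ too, with a constant independent of $\varepsilon$. By \eqref{eq:lip} and
Lemma~\ref{lem:U}(ii)--(iii), the replacement costs at most $C_L\varepsilon$.

For a step kernel, $U_N(W_j')=P(\PN\varphi')+N^{-1}P_1(\PN\varphi')+O(N^{-2})$ with
polynomials $P$ and $P_1$. Taylor expansion gives
\[
T_N(W_j')=q_{j,y}(\xi_N')+O\big(N^{-1/2}(1+|\xi_N'|^3)\big),
\]
where $q_{j,y}$ is a quadratic polynomial depending continuously on $y$. By the same argument,
dropping the error costs $o(1)$, and a continuous cutoff at a large value of $|\xi_N'|$ costs
arbitrarily little. We are left with $\Ex'_yF(y,S_N,\xi_N')$, where
\[
F(y,s,\xi)=b(y,\xi)\,\psi(s+q_y(\xi)),\qquad q_y=(q_{j,y})_{1\le j\le r},
\]
and $b$ is continuous with compact support. This $F$ is slow in $s$ when $\psi$ is slow.
Step~2 gives (i), (ii) and the first claim of (iii). For the last claim, repeat the argument
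without the factor $e^{G_N}$. Then $b$ is only the cutoff, and
$\int\psi(s+q_y(\xi))\,ds=\int\psi$.
\end{proof}

\subsection{The oscillatory Laplace principle}

Besides cell decomposition, we use three published facts.

\begin{description}
\item[(S1)] A subanalytic function of $N$ has a convergent Puiseux expansion at infinity
\citep{vdd}.
\item[(S2)] The volume of a subanalytic family of bounded sets is, for large $N$, either zero
or asymptotic to $CN^a(\log N)^b$ with $C>0$ \citep{clr}. In particular a bounded ratio of two
such volumes converges.
\item[(S3)] \emph{Preparation} \citep{parusinski,lr}. Given finitely many subanalytic
functions of $(v,t)\in\Real^n\times\Real$, their domain has a finite partition into cells with
the following property. On each open cell there is a continuous subanalytic center $e(v)$,
whose graph misses the cell, such that each function has the form
\[
a_0(v)\,|t-e(v)|^{q_0}\,\mathcal U\big(a_1(v)|t-e(v)|^{q_1},\dots,a_p(v)|t-e(v)|^{q_p}\big).
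\]
Here the $a_i$ are subanalytic, the $q_i$ are rational, the arguments of $\mathcal U$ are
bounded, and $\mathcal U$ is analytic and nonzero near the closure of their range.
\end{description}

\begin{lemma}[Slow variation of image densities]
\label{lem:density}
Let $F_N$ be a subanalytic family of subsets of a bounded set, and let $\omega(y,N)$ be real
and subanalytic. There are finitely many subanalytic functions $e_i(N)$ and a constant $C$
such that, for large $N$, the image under $\omega(\cdot,N)$ of Lebesgue measure on $F_N$ has a
locally Lipschitz density $f_N$ off the points $e_i(N)$, and
\begin{equation}
\label{eq:logder}
|f_N'(x)|\le C\,f_N(x)/d_N(x),\qquad d_N(x)=\min_i|x-e_i(N)| .
\end{equation}
\end{lemma}

\begin{proof}
Subanalytic sets with empty interior have null fibers for large $N$, and we discard them.
Decompose the family into open cells on which $\omega$ is $C^1$ and of one of two kinds. On a
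cell of the first kind $\nabla_y\omega=0$. Then $\omega$ depends only on $N$, and we list it
among the $e_i$. On a cell of the second kind $\partial\omega/\partial y_j\ne0$ for some $j$,
and we decompose further with $y_j$ as the last coordinate. Then replacing $y_j$ by $x=\omega$
is a diffeomorphism. Such a cell contributes a density $\int g(N,x,v)\,dv$, where $g\ge0$ is
subanalytic and $v$ ranges over a bounded subset of $\Real^n$.

Call a function $G(N,x,s)$ \emph{good} if $|\partial_xG|\le C|G|/d_N(x)$ for some finite list
$(e_i)$. We claim the following for any finite set of subanalytic functions of $(N,x,v)$ with
$v$ bounded. Their domain splits into finitely many pieces, each with a parametrization
\[
(N,x,s)\mapsto(N,x,v(N,x,s)),\qquad (N,x)\text{ in an open cell},\quad s\in(0,1)^n,
\]
in which the given functions and the Jacobian are good.

We use induction on $n$. For $n=0$, apply (S3) in $x$, list the centers among the $e_i$, and
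differentiate. For $n\ge1$, apply (S3) in $v_n$. On an open cell, $|v_n-e|$ ranges over an
interval $(l_0,l_1)$, where $0\le l_0<l_1$ are subanalytic functions of the other variables.
Set $|v_n-e|=(1-s_n)l_0+s_nl_1$. Apply the induction hypothesis to $l_0$, $l_1$, $l_1-l_0$ and
all the coefficients $a_i$. Then $|v_n-e|$ is good, being a convex combination of nonnegative
good functions. Products of good functions are good, and so are powers of positive ones. The
factor $\mathcal U$ is good because its arguments are good and bounded, and
$\nabla\mathcal U/\mathcal U$ is bounded on their range. The Jacobian gains the good factor
$l_1-l_0$. This proves the claim.

Apply the claim to $g$, and add the walls of the cells in the $(N,x)$-plane to the list
$(e_i)$. Between consecutive points $e_i(N)$, the density is a finite sum of integrals over
$(0,1)^n$ of nonnegative good functions. Each integrand satisfies
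$G(x')\le G(x)\exp\{C|\int_x^{x'}d_N^{-1}|\}$, and hence so does $f_N$. This gives
\eqref{eq:logder}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
(i) The function $J_N$ is subanalytic, being the infimum of the levels at which the sublevel
set has an interior point. Apply Lemma~\ref{lem:density} to $N(J-J_N)$ on $O_N$. By (S1) there
is $\delta>0$ such that each $|e_i(N)|$ is bounded or eventually exceeds $2N^\delta$. So for
some $t_1\ge1$ we have $d_N(t)\ge t/2$ on $[t_1,N^\delta]$. Let $v_N$ be the volume of
$\{y\in O_N:N(J-J_N)\le t_1+1\}$. Integrating \eqref{eq:logder} gives
\begin{equation}
\label{eq:poly}
f_N(t)\le Ct^Cv_N\qquad(t_1\le t\le N^\delta).
\end{equation}
Also $v_N\ge N^{-C}$ by (S2), and $\int_{O_N}e^{-N(J-J_N)}dy\ge e^{-t_1-1}v_N$. The range
$t>N^\delta$ contributes only $O(e^{-N^\delta})$ to this integral. Tightness follows.

For each fixed $t$, the volume of $\{N(J-J_N)\le t\}$ divided by $v_N$ is bounded by
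\eqref{eq:poly}, so it converges by (S2). Integrating against $e^{-t}dt$ and using dominated
convergence, $v_N^{-1}\int_{O_N}e^{-N(J-J_N)}dy$ has a finite positive limit. With (S2) this
proves (i).

(ii) It suffices to treat one term \eqref{eq:adm}. By tightness, restrict to
$\{N(J-J_N)\le t\}$ with $t$ large. There, approximate $f(\varpi)e^{-N(J-J_N)}$ uniformly by a
step function of $(\varpi,N(J-J_N))$. We are reduced to $v_N^{-1}\int_{F_N}e^{i\omega}dy$,
where $F_N$ is a subanalytic family whose volume divided by $v_N$ converges. This settles the
case $\omega=0$. In general, we may assume that $F_N$ has positive volume. Let $\mathfrak l_N$
be the law of $\omega$ under the uniform distribution on $F_N$. We must show that
$\int e^{ix}\mathfrak l_N(dx)$ is almost periodic.

Take the functions $e_i$ of Lemma~\ref{lem:density}. By (S1), the difference of any two is
bounded or tends to infinity in modulus. Keep one representative from each class under bounded
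difference. For large $L$, let $\eta_L$ be a $1/L$-Lipschitz cutoff equal to one on $[-L,L]$
and to zero off $[-2L,2L]$. On the support of $1-\sum_i\eta_L(x-e_i(N))$ we have
$d_N(x)\ge L/2$ for large $N$. Integration by parts and \eqref{eq:logder} give
\[
\Big|\int e^{ix}\Big(1-\sum_i\eta_L(x-e_i(N))\Big)\mathfrak l_N(dx)\Big|\le C/L .
\]

For each fixed interval $I$, the mass $\mathfrak l_N(e_i(N)+I)$ converges by (S2). Hence
\[
\int e^{ix}\eta_L(x-e_i(N))\,\mathfrak l_N(dx)=C_{i,L}\,e^{ie_i(N)}+o(1).
\]
Since $\omega=O(N)$, the constant $C_{i,L}$ vanishes unless $e_i(N)=O(N)$. In that case (S1)
writes $e_i(N)$ as an element of $\mathcal P$ plus a convergent term. Letting $L\to\infty$
completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{al} S. Albeverio and S. Liang. Asymptotic expansions for the Laplace approximations
of sums of Banach space-valued random variables. \emph{Ann. Probab.} 33 (2005), 300--336.

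\bibitem{ag} M. A. Arcones and E. Gin\'e. Limit theorems for $U$-processes.
\emph{Ann. Probab.} 21 (1993), 1494--1542.

\bibitem{br} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean.
\emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{bab} G. Ben Arous and M. Brunaud. M\'ethode de Laplace: \'etude variationnelle des
fluctuations de diffusions de type ``champ moyen''. \emph{Stochastics Stochastics Rep.} 31
(1990), 79--144.

\bibitem{bolt1} E. Bolthausen. Laplace approximations for sums of independent random vectors.
\emph{Probab. Theory Related Fields} 72 (1986), 305--318.

\bibitem{bolt2} E. Bolthausen. Laplace approximations for sums of independent random vectors.
II. Degenerate maxima and manifolds of maxima. \emph{Probab. Theory Related Fields} 76 (1987),
167--206.

\bibitem{bkl} J. Buzzi, B. R. Kloeckner and R. Leplaideur. Nonlinear thermodynamical
formalism. arXiv:2002.00576.

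\bibitem{cg} P. Cattiaux and N. Gozlan. Deviations bounds and conditional principles for thin
sets. \emph{Stochastic Process. Appl.} 117 (2007), 221--250.

\bibitem{ccmrs} R. Cluckers, G. Comte, D. J. Miller, J.-P. Rolin and T. Servi. Integration of
oscillatory and subanalytic functions. \emph{Duke Math. J.} 167 (2018), 1239--1309.

\bibitem{clr} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des
sous-analytiques. \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{csiszar84} I. Csisz\'ar. Sanov property, generalized $I$-projection and a conditional
limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{df88} P. Diaconis and D. Freedman. Conditional limit theorems for exponential families
and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1 (1988), 381--410.

\bibitem{vdd} L. van den Dries and C. Miller. Geometric categories and o-minimal structures.
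\emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{ver} A. C. D. van Enter and W. M. Ruszel. Chaotic temperature dependence at zero
temperature. \emph{J. Stat. Phys.} 127 (2007), 567--573.

\bibitem{esseen} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration
function. \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966), 210--216.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{kulske} C. K\"ulske. Metastates in disordered mean-field models: random field and
Hopfield models. \emph{J. Stat. Phys.} 88 (1997), 1257--1293.

\bibitem{kt} S. Kusuoka and Y. Tamura. Gibbs measures for mean field potentials.
\emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 31 (1984), 223--245.

\bibitem{lr} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions
logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47 (1997), 859--884.

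\bibitem{ms} J. Messer and H. Spohn. Statistical mechanics of the isothermal Lane--Emden
equation. \emph{J. Stat. Phys.} 29 (1982), 561--578.

\bibitem{ns} C. M. Newman and D. L. Stein. Metastate approach to thermodynamic chaos.
\emph{Phys. Rev. E} 55 (1997), 5194--5211.

\bibitem{parusinski} A. Parusi\'nski. Lipschitz stratification of subanalytic sets.
\emph{Ann. Sci. \'Ecole Norm. Sup.} 27 (1994), 661--696.

\bibitem{pz} N. G. Polson and D. Zantedeschi. De Finetti + Sanov = Bayes: exchangeable
prediction under moment constraints. arXiv:2509.13283.

\bibitem{pz2} N. G. Polson and D. Zantedeschi. Bayesian prediction under moment conditioning.
arXiv:2510.20742.

\bibitem{schein} H. Schein. Microscopic probabilities for U-statistics and almost-balanced
permutations. arXiv:2611.25820.

\bibitem{sz} D. W. Stroock and O. Zeitouni. Microcanonical distributions, Gibbs states, and the
equivalence of ensembles. In \emph{Random Walks, Brownian Motion, and Interacting Particle
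Systems}, Birkh\"auser, 1991, 399--424.

\bibitem{watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
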